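# A SHORT PROOF OF THE APPROXIMATION BOUNDS FOR PARTIAL CAPACITATED VERTEX COVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *partial capacitated vertex cover* (PCVC), edges have demands, vertices have weights and soft capacities, and a prescribed total demand must be covered at minimum weight. Bar-Yehuda, Flysher, Mestre, and Rawitz gave 3-approximation algorithms for this problem with separable and with inseparable demands. Their analysis follows a charging scheme through a long sequence of cases. We obtain the same ratios with a different algorithm, whose analysis rests on one counting inequality. The proof is self-contained and applies directly to hypergraphs with edges of size at most $\Delta$, where $\Delta\ge2$ and the ratio is $\Delta+1$. Short additional arguments recover the ratio $\Delta$ for unit demands and the known ratios for the prize collecting version.

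**Key words.** approximation algorithms, capacitated covering, partial covering, local ratio technique

**AMS subject classifications.** 68W25, 68W40, 05C85

## 1. Introduction.

**1.1. The problems.** An instance of PCVC consists of a hypergraph $(V,E)$ and a covering requirement $L$. Every edge has at most $\Delta$ vertices, where $\Delta\ge2$; graphs are the case $\Delta=2$. An edge $e$ has an integer *demand* $\ell(e)\ge 1$. A vertex $v$ has an integer *capacity* $c(v)\ge1$ and a *weight* $w(v)\ge0$. (Edges of demand zero and vertices of capacity zero can be discarded.)

A *solution* $A$ takes $\alpha(v)$ copies of each vertex $v$ and assigns to $v$ a set $A(v)$ of incident edges. These sets must be disjoint, and their total demand must be at least $L$. The goal is to minimize $w(A)=\sum_v\alpha(v)w(v)$, subject to one of two capacity rules.

- With *separable demands*, the total demand of $A(v)$ is at most $\alpha(v)c(v)$.
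- With *inseparable demands*, $A(v)$ is split among the $\alpha(v)$ copies, and each copy receives whole edges of total demand at most $c(v)$.

The two rules agree for *unit demands*, that is, when $\ell\equiv1$.

**1.2. Related work.** Guha et al. [6] studied the case in which all edges must be covered. In graphs they obtained ratio 2 for unit demands and ratio 3 for separable demands; see [2] for a local ratio presentation. Partial covering without capacities was treated by Bar-Yehuda [1] and by Gandhi, Khuller, and Srinivasan [5], among others. Mestre [7] combined the two settings and gave a primal-dual 2-approximation algorithm for PCVC with unit demands in graphs. More recently, Dabas, Khuller, and Rivkin [4] used LP rounding to obtain ratio $\Delta+1$ for unit demands with a constant number of covering requirements.

The bounds for general demands are due to Bar-Yehuda, Flysher, Mestre, and Rawitz [3], and we know of no other proof of them. That proof maintains a charging scheme that moves among six conditions [3, Lemma 4.4]. A second scheme, with three conditions, handles edges whose demand exceeds a capacity [3, Lemma 6.5]. The cases are then revisited for inseparable demands and for hypergraphs.

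**1.3. Our results.** We give a short proof of the main result of [3].

**THEOREM 1.1.** *Let $\Delta\ge2$. PCVC in hypergraphs with edges of size at most $\Delta$ has a polynomial time $(\Delta+1)$-approximation algorithm, both for separable and for inseparable demands. In particular, both versions can be approximated within a factor of 3 in graphs.*

Like the algorithm of [3], ours repeatedly subtracts a multiple of a simple function from the weights. In [3] this function is the minimum of capacity, uncovered degree, and remaining requirement. We use the minimum of the first two only, as in [6]. A vertex for which this minimum reaches the remaining requirement is used to complete a candidate solution and is then discarded. This pruning idea comes from Mestre's algorithm for unit demands [7], which builds on the guessing step of [5].

Our contribution is to show that pruning also removes the case analysis for general demands. If the remaining requirement is $R$, then the copies of the final vertex, other than its first, have total capacity at most $2R$. This is exactly the allowance that the earlier vertices leave unused (section 3.3). An edge that does not fit into one copy may cause an additive error, which we cancel by guessing one edge and its assigned endpoint. Guessing such a pair also occurs, in a different form, in [3].

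**1.4. Overview.** Section 2 fixes notation and proves a packing lemma. Section 3 presents and analyzes the algorithm, and section 4 deduces Theorem 1.1. Sections 5 and 6, on which Theorem 1.1 does not depend, recover the ratios of [3] for unit demands and for prize collecting.

## 2. Preliminaries.

**2.1. Notation and terminology.** We write $E(v)$ for the set of edges containing $v$, and $\ell(S)$ for the total demand of a set $S$ of edges. Functions on $V$ are treated as vectors, so that $w(A)=\alpha\cdot w$. The optimum weight is denoted by OPT. If $L\le0$ the empty solution is optimal, so we assume that $L>0$.

**2.2. Oversized pairs.** A pair $(e,v)$ with $v\in e$ is *oversized* if $\ell(e)>c(v)$. To *detach* a pair is to delete $v$ from $e$. For every pair with $v\in e$ put
$$q(e,v)=\lceil \ell(e)/c(v)\rceil-1,$$
which is positive exactly when the pair is oversized. Let $\mu$ be the largest value of $q(e,v)w(v)$ over all pairs.

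With inseparable demands no solution can use an oversized pair, so we detach all such pairs in advance. Thus $\mu=0$ in that case.

**2.3. Packing edges into copies.** The next lemma is the only place in the analysis of the algorithm where the two capacity rules are treated differently.

**LEMMA 2.1.** *Let $\emptyset\ne S\subseteq E(v)$. Under either capacity rule, the following can be done in polynomial time.*

(a) *Cover $S$ by $\alpha$ copies of $v$, where $\alpha=1$ if $\ell(S)\le c(v)$, and $\alpha c(v)\le2\ell(S)$ otherwise.*

(b) *Given $0<R\le\ell(S)$, cover a subset of $S$ of demand at least $R$ by $\beta+q$ copies of $v$, where $\beta\ge1$, $q\ge0$,*
$$(\beta-1)c(v)\le2R,\qquad q\,w(v)\le\mu,$$
*and $\beta=1$ if $\ell(S)\le c(v)$.*

*Proof.* Sort $S$ by nonincreasing demand. For (b) we cover the shortest prefix $P$ with $\ell(P)\ge R$.

Suppose that demands are separable. For (a) take $\alpha=\lceil\ell(S)/c(v)\rceil$. For (b), if $P$ is a single edge $e$, take $\beta=1$ and $q=q(e,v)$. Otherwise every edge of $P$ has demand less than $R$, so $\ell(P)<2R$. Take $\beta=\lceil\ell(P)/c(v)\rceil$ and $q=0$.

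Suppose that demands are inseparable. Use the standard next-fit rule: place the edges in order, and start a new copy whenever the next edge does not fit. Every copy but the last is more than half full, since it rejected an edge no larger than those it holds. If there are at least two copies, the last two together hold more than $c(v)$. This gives (a). For (b), pack $P$ in this way into $\beta$ copies and take $q=0$. The first $\beta-1$ copies miss the last edge of $P$, so they hold less than $R$. Hence $(\beta-1)c(v)/2\le R$. ∎

## 3. Partial capacitated covering up to an additive term.

**3.1. The algorithm.** The algorithm maintains a set $W$ of available vertices, a set $U$ of uncovered edges, a remaining requirement $R$, and residual weights $r$. In terms of their current values, define
$$d(v)=\ell(U\cap E(v)),\qquad b(v)=\begin{cases}\min\{c(v),d(v)\}&\text{if } v\in W,\\ 0&\text{otherwise.}\end{cases}$$

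**Algorithm 1.**

1. Set $W\leftarrow V$, $U\leftarrow E$, $R\leftarrow L$, and $r\leftarrow w$. Let $A$ be the empty assignment.
2. While $b\ne0$, perform lines 3–7.
3. If $b(v)\ge R$ for some $v$, let $u$ be such a vertex.
4. Otherwise, let $u$ minimize $r(u)/b(u)$ subject to $b(u)>0$. Set $\varepsilon\leftarrow r(u)/b(u)$ and $r\leftarrow r-\varepsilon b$.
5. If $d(u)<R$, *buy* $u$: add to $A$ the cover of $U\cap E(u)$ from Lemma 2.1(a), set $R\leftarrow R-d(u)$, and then set $U\leftarrow U\setminus E(u)$.
6. Otherwise, $u$ *records a candidate*: $A$ together with the cover from Lemma 2.1(b) for $u$, $U\cap E(u)$, and $R$. The values of $A$, $U$, and $R$ do not change.
7. Set $W\leftarrow W\setminus\{u\}$.
8. After the loop, return the candidate of least weight with respect to $w$, if there is one.

There are at most $|V|$ iterations, so the running time is polynomial. Throughout, $r\ge0$ and $R=L-\ell(E\setminus U)>0$. Every candidate is a solution.

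We call an iteration that executes line 4 a *round*. Vertices are bought only in rounds, because $b(u)\ge R$ implies $d(u)\ge R$. A bought vertex has $r=0$ and $d=0$ from then on.

**3.2. The analysis.** Fix an optimal solution $A^*$, with multiplicities $\alpha^*$. Some vertex used by $A^*$ records a candidate. Indeed, otherwise each such vertex ends with $d=0$, either because it was bought or because the loop has stopped. Then every edge covered by $A^*$ lies outside $U$, which contradicts $R>0$.

Let $z$ be the first vertex used by $A^*$ that records a candidate. We consider the run only up to that moment, and from now on $r$ and $R$ denote their values at that moment. Number the rounds so far $1,\dots,k$, where possibly $k=0$. Let $U_i,R_i,d_i,b_i$ be the values at the start of round $i$, and let $u_i,\varepsilon_i$ be its choices. Let $B_i$ be the set of edges covered in line 5 of round $i$, which is empty if $u_i$ is not bought. With $R_{k+1}=R$, we have $\ell(B_i)=R_i-R_{i+1}$ and
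$$w=r+\sum_{i=1}^k\varepsilon_ib_i. \tag{3.1}$$
Since line 3 does not apply in a round,
$$b_i(v)<R_i\quad\text{for all } v \text{ and } i. \tag{3.2}$$

**LEMMA 3.1.** $\mathrm{OPT}\ge r(z)+\sum_i\varepsilon_iR_i$.

*Proof.* The edges outside $U_i$ have demand $L-R_i$, so $A^*$ covers demand at least $R_i$ within $U_i$. A vertex $v$ used by $A^*$ contributes at most $\min\{\alpha^*(v)c(v),d_i(v)\}$ of this. By the choice of $z$, in round $i$ the vertex $v$ either is available or has been bought. In both cases its contribution is at most $\alpha^*(v)b_i(v)$. Hence $\alpha^*\cdot b_i\ge R_i$. Now multiply (3.1) by $\alpha^*$, and use $\alpha^*\cdot r\ge r(z)$. ∎

The candidate of $z$ contains $\beta+q$ copies of $z$, as in Lemma 2.1(b). Put $\gamma(z)=\beta$, and for $v\ne z$ let $\gamma(v)$ be the number of copies of $v$ in this candidate. The weight of the candidate is then at most $\gamma\cdot w+\mu$.

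**LEMMA 3.2.** $\gamma\cdot b_i\le(\Delta+1)R_i$ *for every* $1\le i\le k$.

Before proving the lemma, we derive the performance guarantee from it.

**THEOREM 3.3.** *On a feasible instance, under either capacity rule, Algorithm 1 returns a solution of weight at most $(\Delta+1)\mathrm{OPT}+\mu$.*

*Proof.* Bought vertices have residual weight zero, so $\gamma\cdot r=\beta r(z)$. If $z$ was chosen in line 4, then $r(z)=0$. If it was chosen in line 3, then $R\le c(z)$, and Lemma 2.1(b) gives $\beta\le3\le\Delta+1$. In both cases $\gamma\cdot r\le(\Delta+1)r(z)$. By (3.1) and Lemmas 3.2 and 3.1,
$$\gamma\cdot w\le(\Delta+1)\Big(r(z)+\sum_i\varepsilon_iR_i\Big)\le(\Delta+1)\mathrm{OPT}.\qquad∎$$

**3.3. Proof of Lemma 3.2.** Vertices bought before round $i$ have $b_i=0$. So the vertices that contribute to $\gamma\cdot b_i$ are $z$ and the bought vertices $u_j$ with $i\le j\le k$. Put $t(u_j)=j$ for these, and $t(z)=k$. Each contributing vertex $v$ is available in rounds $i,\dots,t(v)$ and satisfies
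$$\gamma(v)b_i(v)\le\gamma(v)b_{t(v)}(v)+\big(d_i(v)-d_{t(v)}(v)\big). \tag{3.3}$$
If $\gamma(v)=1$, this holds because $\min\{c(v),d(v)\}$ decreases by no more than $d(v)$ does. If $\gamma(v)\ge2$, then $d_{t(v)}(v)>c(v)$ by Lemma 2.1, so $b_i(v)=b_{t(v)}(v)=c(v)$.

We now sum (3.3) over the contributing vertices. By Lemma 2.1(a), a bought vertex $u_j$ has $\gamma(u_j)b_j(u_j)\le2\ell(B_j)$. By (3.2) and Lemma 2.1(b),
$$\gamma(z)b_k(z)\le b_k(z)+(\beta-1)c(z)\le R_k+2R.$$
Hence the first terms on the right of (3.3) add up to at most
$$2(R_i-R)+R_k+2R=2R_i+R_k.$$

The difference $d_i(v)-d_{t(v)}(v)$ is the demand of the edges of $B_i\cup\dots\cup B_{t(v)-1}$ that contain $v$. Thus only the sets $B_j$ with $i\le j<k$ are counted. An edge of $B_j$ is not counted for its endpoint $u_j$, so it is counted at most $\Delta-1$ times. The differences therefore add up to at most $(\Delta-1)(R_i-R_k)$. Since $\Delta\ge2$,
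$$\gamma\cdot b_i\le2R_i+R_k+(\Delta-1)(R_i-R_k)\le(\Delta+1)R_i.\qquad∎$$

## 4. Partial capacitated covering with inseparable and separable demands.

*Proof of Theorem 1.1.* For inseparable demands $\mu=0$, and Theorem 3.3 is the desired statement.

For separable demands, we return the lightest solution found by the following at most $\Delta|E|+1$ trials. Trials whose instance is infeasible are ignored.

- Detach all oversized pairs and run Algorithm 1.
- For each oversized pair $(e,x)$ of the input, let $m=q(e,x)w(x)$. Delete $e$, decrease $L$ by $\ell(e)$, and detach every pair $(f,v)$ with $q(f,v)w(v)>m$. Run Algorithm 1, or take the empty solution if the requirement is no longer positive. Then cover $e$ by $q(e,x)+1$ new copies of $x$.

If an optimal solution $A^*$ uses no oversized pair, the first trial has weight at most $(\Delta+1)\mathrm{OPT}$.

Otherwise, consider the trial of the oversized pair $(e,x)$ used by $A^*$ for which $m$ is largest. No pair used by $A^*$ is detached in this trial. Since $\ell(e)>q(e,x)c(x)$, removing $e$ from $A^*$ frees $q(e,x)$ copies of $x$. So the reduced instance has optimum at most $\mathrm{OPT}-m$, and it has $\mu\le m$. The new copies of $x$ weigh at most $2m$, because $q(e,x)\ge1$. By Theorem 3.3, the weight of this trial is at most
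$$(\Delta+1)(\mathrm{OPT}-m)+m+2m\le(\Delta+1)\mathrm{OPT}.\qquad∎$$

## 5. Partial capacitated covering with unit demands.

For unit demands we change only the way a candidate is assembled in line 6. A vertex with spare room in its single copy takes over edges from earlier vertices. This is the reassignment idea of [6], which also underlies the treatment of vulnerable vertices in [3]. The notation of section 3.2 describes the run up to the moment when any given vertex $z$ records a candidate, and we use it in this sense.

**LEMMA 5.1.** *Suppose that demands are unit and that $z$ records a candidate. One can construct in polynomial time a solution that uses only $z$ and bought vertices, and whose multiplicities $\gamma$ satisfy $\gamma\cdot b_i\le\Delta R_i$ for all $1\le i\le k$. Moreover, $\gamma(z)=1$ if $R\le c(z)$.*

*Proof.* Every vertex receives as few copies as possible. Thus a vertex $v$ that holds $s$ edges satisfies
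$$\gamma(v)b_i(v)\le s+b_i(v). \tag{5.1}$$
If $k=0$, give $R$ edges to $z$. Otherwise, for $i=k,\dots,1$, we construct an assignment of $R_i$ edges of $U_i$ with $\gamma\cdot b_i\le\Delta R_i$. Passing from $i+1$ to $i$ will change no multiplicity except that of $u_i$. As $b_j(u_i)=0$ for $j>i$, the inequalities already obtained remain true.

For $i=k$, let $s=\max\{R,b_k(z)\}$, so that $s\le R_k$ and $s\le d_k(z)$. Give $z$ exactly $s$ of its edges in $U_k$, at least $R$ of them outside $B_k$. This is possible because $z$ records a candidate. At least $|B_k|-(s-R)=R_k-s$ edges of $B_k$ remain, and we give $R_k-s$ of them to $u_k$.

- If $s=R$, then $b_k(z)\le R$, and (5.1) gives $\gamma\cdot b_k\le2R+2|B_k|=2R_k$.
- If $s>R$, then $s=b_k(z)$ and $z$ needs one copy. By (5.1) and (3.2), $\gamma\cdot b_k\le s+(R_k-s)+b_k(u_k)\le2R_k$.

Note also that $s\le c(z)$ whenever $R\le c(z)$.

Now let $i<k$. If $B_i=\emptyset$, nothing changes. Otherwise, consider a vertex $v$ in use. If it has several copies, it holds more than $c(v)$ edges of $U_{i+1}$, so $b_i(v)=b_{i+1}(v)$. If it has one copy, it holds at most $b_{i+1}(v)$ edges. In this case let $v$ mark $b_i(v)-b_{i+1}(v)$ edges of $B_i\cap E(v)$, a set that has at least this many edges.

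Give each marked edge to a vertex that marked it; no new copy is needed, since $b_i(v)\le c(v)$. Give the rest of $B_i$ to $u_i$. Suppose that $h$ edges are marked. Each has at most $\Delta-1$ marks, and $b_i(u_i)\le|B_i|$. By (5.1), the new value of $\gamma\cdot b_i$ is at most
$$\Delta R_{i+1}+(\Delta-1)h+(|B_i|-h)+|B_i|\le\Delta R_{i+1}+\Delta|B_i|=\Delta R_i.\qquad∎$$

**THEOREM 5.2.** *For $\Delta\ge2$, PCVC with unit demands has a polynomial time $\Delta$-approximation algorithm.*

*Proof.* Run Algorithm 1 with the candidates of Lemma 5.1, and choose $z$ as in section 3.2. Either $r(z)=0$ or $R\le c(z)$, so $\gamma\cdot r\le r(z)$. By (3.1) and Lemma 3.1,
$$\gamma\cdot w\le r(z)+\Delta\sum_i\varepsilon_iR_i\le\Delta\,\mathrm{OPT}.\qquad∎$$

## 6. Prize collecting capacitated vertex cover.

In this version there is no covering requirement. Instead, each edge has a nonnegative penalty, which is added to the weight if the edge is left uncovered. Demands and capacities are positive integers, as before.

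**THEOREM 6.1.** *For $\Delta\ge2$, the prize collecting version has a polynomial time $(\Delta+1)$-approximation algorithm for separable and for inseparable demands, and a polynomial time $\Delta$-approximation algorithm for unit demands.*

*Proof.* We use the reduction of [3]. Add to each edge $e$ a private vertex, its *anchor*, whose capacity is $\ell(e)$ and whose weight is the penalty of $e$. Set $L=\ell(E)$. The trials of section 4 preserve this form of instance. Edges now have up to $\Delta+1$ vertices, so we must recheck the two counts in which the edge size was used.

In section 3.3, a contributing anchor $v$ has $d_i(v)=d_{t(v)}(v)$. So an edge bought by an ordinary vertex is still counted at most $\Delta-1$ times among the differences. An edge bought by its anchor $u_j$ may be counted $\Delta$ times. But then $\gamma(u_j)b_j(u_j)=\ell(B_j)$ rather than $2\ell(B_j)$, which compensates for the extra count.

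In Lemma 5.1, an anchor in use already holds its edge and marks nothing. So the step for an ordinary vertex $u_i$ is unchanged. If $u_i$ is a bought anchor, then $B_i$ is a single edge. The increase from $\gamma\cdot b_{i+1}$ to $\gamma\cdot b_i$ is at most $\Delta$ if this edge is marked, and is 1 if it is not. ∎
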